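# A short proof of the consistency of the local MLE in the two-way heterogeneity model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Leng, Yan, Yao and Yu showed that the non-convex likelihood of their two-way heterogeneity model has a unique maximizer near the true parameter, and bounded its error in the $\ell_2$ and $\ell_\infty$ norms. We give a short and elementary proof of this result. Over an $\ell_\infty$ ball, the estimator satisfies one first-order inequality for each node. The sum of these inequalities gives the $\ell_2$ bound, and each of them alone then gives the $\ell_\infty$ bound. Probability is needed only at the true parameter, where the Azuma–Hoeffding inequality and a fourth moment suffice. The bounds improve by logarithmic factors, and one assumption becomes unnecessary. Separately, we prove the uniform deviation bound of the same authors under weaker smoothness.

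**Keywords**: Degree heterogeneity, Dynamic networks, Local convexity, Maximum likelihood estimation

## 1 Introduction

Network models with node-specific parameters, such as the $\beta$-model [3], have a dimension that grows with the network. To say anything about individual nodes, one needs error bounds that hold for all coordinates at once. Jiang, Leng, Yan, Yao and Yu [7] combined the $\beta$-model with the autoregressive networks of [6]. In their two-way heterogeneity model (TWHM), each of $p$ nodes has one parameter for forming ties and one for keeping them, and $n$ transitions of the network are observed. The loss function is not convex and its Hessian is random, so the usual analysis of the $\beta$-model does not apply.

The main result of [7] concerns the local maximum likelihood estimator (MLE) and is stated there as Theorems 1–3. (We follow the numbering of the arXiv version.) Let $\kappa_0$ and $\kappa_1$ be the $\ell_\infty$ norms of the two true parameter vectors. Assume that $\kappa_0+\kappa_1\le c\log(np)$ for a small constant $c$, and that a condition (A1) on temporal dependence holds. Let $np\to\infty$ with $n\ge2$. Then, with probability tending to one, there is a unique MLE $\hat\theta$ within $\ell_\infty$ distance $c_re^{-4\kappa_0-4\kappa_1}$ of the truth $\theta^*$, where $c_r>0$ is a small constant, and

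$$\frac{\|\hat\theta-\theta^*\|_2}{\sqrt p}\lesssim e^{4\kappa_0+4\kappa_1}\sqrt{\frac{\log(np)}{np}}\Big(1+\frac{\log(np)}{\sqrt p}\Big),\tag{1.1}$$

$$\|\hat\theta-\theta^*\|_\infty\lesssim e^{8\kappa_0+8\kappa_1}\log\log(np)\sqrt{\frac{\log(np)}{np}}\Big(1+\frac{\log(np)}{\sqrt p}\Big).\tag{1.2}$$

The proof in [7] uses Bernstein inequalities for mixing sequences and for matrices. It derives a uniform deviation bound from a Taylor expansion of order $\log(np)$. It then reaches (1.2) by shrinking the ball about $\log\log(np)$ times.

Two later papers are close to this one. Jiang, Yao and Yu [8] give a more concise uniform convergence argument for a different model with a normalized squared loss. That argument still builds on the deviation bounds of [7]. Zhang, Zhang and Wang [13] obtain rates without the extra logarithms for a model with logistic transition probabilities. Their conditions require $n/\log(np)\to\infty$, and their model does not contain the TWHM.

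The contributions of this paper are the following.

- We prove the existence and uniqueness of the local MLE, together with (1.1) and (1.2). The proof needs no uniform deviation bound, mixing inequality, matrix concentration inequality or iteration. Its only tail inequalities are those of Markov and Azuma–Hoeffding.
- The result is slightly stronger than the original. The factors $\log\log(np)$ and $1+\log(np)/\sqrt p$ disappear, condition (A1) is dropped, and $n=1$ is allowed.
- Although the main proof does not use it, we give a short proof of the deviation bound [7, Theorem 5]. It requires two bounded derivatives in place of bounds on derivatives of every order.

Several ingredients are borrowed. From [7] we take the plan of proving local convexity first, the splitting of the expected Hessian into three squares, and the idea of varying one node while the others are held at their estimates. Passing from average to entrywise error one row at a time is familiar in ranking, factor and latent space models [4, 9, 10, 12]. Bounding a spectral norm by a trace is Wigner's moment method; see [1]. Our observation is that, for the minimizer over a box, the row-wise step is deterministic and has to be taken only once.

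Section 2 recalls the model, and Section 3 treats the local MLE. Section 4 contains the deviation bound, and Section 5 concludes. The proofs not given in the text are in Appendix A. The whole proof of the main result consists of Proposition 1 and Sections A.1–A.4.

## 2 Two-way Heterogeneity Model

Let $X_{ij}^t\in\{0,1\}$ indicate an edge between nodes $i$ and $j$ at time $t=0,\dots,n$, with $X_{ij}^t=X_{ji}^t$. Node $i$ has the parameter $\theta_i=(\beta_{i,0},\beta_{i,1})^\top$, and $\theta\in\mathbb R^{2p}$ stacks $\theta_1,\dots,\theta_p$. For $z=(u,v)^\top$, put

$$A=e^u,\qquad B=e^v,\qquad S=1+A+B.$$

**Definition 1 (TWHM [7]).** The processes $(X_{ij}^t)_{t\ge0}$, $i<j$, are independent stationary Markov chains. With $z=\theta_i+\theta_j$, the chain of the pair $(i,j)$ moves from $x$ to $y$ with probability $q_{xy}(z)$, where

$$q_{00}=\frac{1+B}S,\qquad q_{01}=\frac AS,\qquad q_{10}=\frac1S,\qquad q_{11}=\frac{A+B}S.$$

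The stationary edge probability is $\pi=A/(1+A)$. Put $\rho=q_{11}-q_{01}=B/S$. Iterating the one-step conditional mean gives, for $s\le t$,

$$\mathrm E(X_{ij}^t-\pi\mid X_{ij}^0,\dots,X_{ij}^s)=\rho^{t-s}(X_{ij}^s-\pi),\qquad \frac1{1-\rho}\le1+B.\tag{2.1}$$

Throughout, $n\ge1$ and $p\ge3$. The restriction on $p$ is implicit in [7], since only $\theta_1+\theta_2$ is identifiable when $p=2$.

## 3 Parameter Estimation

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, and $M\succeq N$ when $M-N$ is positive semidefinite. Vectors $x\in\mathbb R^{2p}$ are divided by node into blocks $x_i\in\mathbb R^2$. Likewise, $2p\times2p$ matrices $M$ are divided into $2\times2$ blocks $M_{ij}$. The gradient in $\theta_i$ is $\nabla_i$, and $C$ denotes an absolute constant.

The data follow the TWHM with parameter $\theta^*$. Let $\kappa_k=\max_i|\beta^*_{i,k}|$ for $k=0,1$, and set

$$\lambda=\frac{e^{-4\kappa_0-4\kappa_1}}{64},\qquad \tau=1+e^{2\kappa_1},\qquad \varepsilon=\sqrt{\frac{\log(np)}{np}},\qquad \mathcal B_r=\{\theta:\|\theta-\theta^*\|_\infty\le r\}.$$

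### 3.1 Maximum likelihood estimation

Let $f_{ij}^t(z)=-\log q_{xy}(z)$ with $x=X_{ij}^{t-1}$ and $y=X_{ij}^t$. As in [7], the loss is the negative log-likelihood given the initial network, divided by $np$:

$$l(\theta)=\frac1{np}\sum_{i<j}\sum_{t=1}^nf_{ij}^t(\theta_i+\theta_j).$$

The local MLE $\hat\theta$ minimizes $l$ over $\mathcal B_r$. The Hessian $V=\nabla^2l$ is given by

$$x^\top V(\theta)x=\frac1p\sum_{i<j}(x_i+x_j)^\top H_{ij}(\theta)(x_i+x_j),\qquad H_{ij}(\theta)=\frac1n\sum_{t=1}^n\nabla^2f_{ij}^t(\theta_i+\theta_j).\tag{3.1}$$

In particular, $V_{ij}=H_{ij}/p$ for $i\ne j$. We proceed in two steps.

1. We show that $V(\theta^*)$ is positive definite with high probability. A deterministic Lipschitz bound extends this to $\mathcal B_r$.
2. We show that strong convexity and off-diagonal blocks of size $1/p$ control both errors in terms of the score $\nabla l(\theta^*)$.

### 3.2 Existence of the local MLE

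The first lemma collects what we need about a single pair of nodes.

**Lemma 1.** *For every pair $i<j$, the following hold.*

*(i) The first-order partial derivatives of $f_{ij}^t$ are at most $1$ in absolute value, and those of orders two and three are at most $1/2$. Consequently, for $\theta\in\mathcal B_r$,*

$$\|H_{ij}(\theta)\|_2\le1,\qquad\|H_{ij}(\theta)-H_{ij}(\theta^*)\|_2\le4r.$$

*(ii) $\mathrm EH_{ij}(\theta^*)\succeq\lambda I_2$.*

*(iii) $\mathrm E\|H_{ij}(\theta^*)-\mathrm EH_{ij}(\theta^*)\|_2^2\le3\tau/n$.*

When $n$ is small, an individual $H_{ij}(\theta^*)$ may be far from its mean. These fluctuations cancel in the sum over pairs.

**Lemma 2.** *The matrix $Z=V(\theta^*)-\mathrm EV(\theta^*)$ satisfies $\mathrm E\|Z\|_2^4\le C\tau/(np)$.*

Lemmas 1 and 2 give local convexity.

**Theorem 1.** *Let $0<r\le\lambda/8$. With probability at least $1-C\tau/(np\lambda^4)$,*

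$$V(\theta)\succeq\frac\lambda{12}I_{2p}\quad\text{for all }\theta\in\mathcal B_r.$$

*On this event, $l$ has a unique minimizer $\hat\theta$ in $\mathcal B_r$.*

### 3.3 Consistency of the local MLE

The following proposition replaces both the deviation bound and the iteration in [7]. It does not require the minimizer to be an interior point.

**Proposition 1.** *Let $F$ be twice continuously differentiable, and let $\mu>0$. Suppose that, on $\mathcal B_r$,*

$$\nabla^2F\succeq\mu I_{2p}\qquad\text{and}\qquad\|(\nabla^2F)_{ij}\|_2\le1/p\quad(i\neq j).$$

*Let $\theta^*+\Delta$ minimize $F$ over $\mathcal B_r$, and let $\gamma=\max_i\|\nabla_iF(\theta^*)\|_2$. Then*

$$\frac{\|\Delta\|_2}{\sqrt p}\le\frac\gamma\mu,\qquad\max_i\|\Delta_i\|_2\le\frac\gamma\mu+\frac\gamma{\mu^2}.$$

*Proof.* Write $\nabla F(\theta^*+\Delta)=g+M\Delta$, where $g=\nabla F(\theta^*)$ and $M=\int_0^1\nabla^2F(\theta^*+s\Delta)\,ds$. The matrix $M$ inherits both assumed bounds. In particular, $M_{ii}\succeq\mu I_2$.

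Since $\mathcal B_r$ is a box, we can move the $i$th block of the minimizer towards $\theta_i^*$ without leaving it. This cannot decrease $F$, so

$$\Delta_i^\top(g+M\Delta)_i\le0,\qquad i=1,\dots,p.\tag{3.2}$$

Summing (3.2) over $i$ gives

$$\mu\|\Delta\|_2^2\le\Delta^\top M\Delta\le-g^\top\Delta\le\sqrt p\,\gamma\|\Delta\|_2,$$

which is the first bound. For a single $i$, (3.2) gives

$$\mu\|\Delta_i\|_2^2\le\Delta_i^\top M_{ii}\Delta_i\le\|\Delta_i\|_2\Big(\gamma+\frac1p\sum_{j\ne i}\|\Delta_j\|_2\Big)\le\|\Delta_i\|_2\Big(\gamma+\frac{\|\Delta\|_2}{\sqrt p}\Big).$$

Inserting the first bound yields the second. ∎

It remains to bound the score. Each of its coordinates is a sum of bounded martingale differences, so the speed of mixing plays no role here.

**Lemma 3.** *With probability at least $1-4/(np)$, we have $\max_i\|\nabla_il(\theta^*)\|_2\le3\varepsilon$.*

**Theorem 2.** *Let $0<r\le\lambda/8$. With probability at least $1-C\tau/(np\lambda^4)$, the local MLE in $\mathcal B_r$ is unique and satisfies*

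$$\frac{\|\hat\theta-\theta^*\|_2}{\sqrt p}\le Ce^{4\kappa_0+4\kappa_1}\sqrt{\frac{\log(np)}{np}},\qquad\|\hat\theta-\theta^*\|_\infty\le Ce^{8\kappa_0+8\kappa_1}\sqrt{\frac{\log(np)}{np}}.$$

To compare this with [7], take $r=c_re^{-4\kappa_0-4\kappa_1}$ with any fixed $0<c_r\le1/512$. The failure probability is at most $Ce^{16\kappa_0+18\kappa_1}/(np)$. If $\kappa_0+\kappa_1\le c\log(np)$ with $c<1/18$, it tends to zero as $np\to\infty$, even when $n$ or $p$ stays fixed. Hence Theorem 2 contains Theorems 1–3 of [7].

If moreover $c<1/24$, the $\ell_\infty$ bound is $o(r)$. With probability tending to one, $\hat\theta$ is then an interior point of $\mathcal B_r$ and solves the likelihood equations.

### 3.4 The sparse case

Corollaries 1 and 2 of [7] give better exponents when the static parameters are bounded above. They assume the following condition, which we use only in this subsection.

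(A1) For some constant $K$, we have $\beta_{i,1}^*-\max(\beta_{i,0}^*,0)<K$ for all $i$.

**Corollary 1.** *Assume (A1), and let $\max_i\beta_{i,0}^*\le C_\kappa$ for a constant $C_\kappa>0$. Suppose that $\kappa_0+2\kappa_1\le c\log(np)$ with $c<1/6$. Let $r=c_re^{-2\kappa_0-4\kappa_1}$ with $c_r>0$ small enough. As $np\to\infty$, with probability tending to one, the local MLE in $\mathcal B_r$ is unique and*

$$\frac{\|\hat\theta-\theta^*\|_2}{\sqrt p}\lesssim e^{2\kappa_0+4\kappa_1}\varepsilon,\qquad\|\hat\theta-\theta^*\|_\infty\lesssim e^{4\kappa_0+8\kappa_1}\varepsilon.$$

## 4 A uniform local deviation bound with two derivatives

Section 3 does not use the deviation bound of [7]. Since that bound has other applications [8], we show that it also has a short proof. For $x\in\mathbb R^p$, let

$$L(x)=\frac1p\sum_{1\le i\ne j\le p}l_{ij}(x_i,x_j)Y_{ij}.$$

We impose two conditions.

(L1) The functions $l_{ij}$ are deterministic and twice continuously differentiable. Their partial derivatives of orders one and two are at most $D$ in absolute value.

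(L2) The $Y_{ij}$ are independent and centred, with $|Y_{ij}|\le b$ and $\mathrm{Var}(Y_{ij})\le\sigma^2$.

**Theorem 3.** *Assume (L1) and (L2). Fix $x'\in\mathbb R^p$ and $\alpha_0,c>0$. With probability at least $1-(np)^{-c}$, every $x$ with $\|x-x'\|_\infty\le\alpha_0$ satisfies*

$$|L(x)-L(x')|\le8e^{c/2}(1+3\alpha_0)D\,\frac{b\log(np)+\sigma\sqrt{p\log(np)}}p\,\|x-x'\|_1.$$

Theorem 5 of [7] requires the derivatives of every order $k$ to be bounded by $(k-1)!/\alpha^k$, and it requires $\alpha_0<\alpha/2$. It follows from Theorem 3 with $D=\max(\alpha^{-1},\alpha^{-2})$. As in [7], the proof separates the parameters from a random matrix and applies the matrix Bernstein inequality. Here the separation comes from the fundamental theorem of calculus, and no power series is needed.

## 5 Summary and Discussion

The existence of the local MLE and both of its error bounds follow from two estimates at the true parameter, one for the score and one for the Hessian. The rest of the argument is deterministic.

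Proposition 1 and its proof are unchanged for blocks of any dimension. They can therefore be used for other pairwise losses that are strongly convex on a box. We have not tried to optimize the dependence on $\kappa_0$ and $\kappa_1$. Nor have we revisited the method of moments estimator [7, Theorem 4], which supplies a starting point for computing $\hat\theta$ and plays no part in the results above.

## Appendix A. Technical proofs

### A.1 Proof of Lemma 1

We drop the subscripts $ij$.

(i) The function $f^t$ is a difference of two functions of the form $\log\sum_{w\in T}e^{w^\top z}$, with $\emptyset\ne T\subseteq\{(0,0),(1,0),(0,1)\}$. Give $w\in T$ a probability proportional to $e^{w^\top z}$. The partial derivatives of orders one, two and three of such a function are then the means, covariances and third central mixed moments of the coordinates of $w$.

The means lie in $[0,1]$. Each centred coordinate is bounded by $1$ and has variance at most $1/4$. By the Cauchy–Schwarz inequality, the covariances and third moments are therefore at most $1/4$ in absolute value. Taking differences proves the derivative bounds.

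On $\mathcal B_r$, both coordinates of $\theta_i+\theta_j$ are within $2r$ of their true values. Hence each entry of $H(\theta)-H(\theta^*)$ is at most $2r$ in absolute value. The two norm bounds follow, since the norm of a $2\times2$ matrix is at most twice its largest absolute entry.

(ii) Up to a term linear in $z$,

$$f^t=\log S-(1-X^{t-1})(1-X^t)\log(1+B)-X^{t-1}X^t\log(A+B).$$

Now evaluate $A,B,S$ at the truth. The two random coefficients have means

$$P_0=\frac{1+B}{(1+A)S},\qquad P_1=\frac{A(A+B)}{(1+A)S}.$$

So the quadratic form of $\mathrm EH(\theta^*)$ at $(\xi,\eta)^\top$ is

$$\frac{A\xi^2+B\eta^2+AB(\xi-\eta)^2}{S^2}-P_0\frac{B\eta^2}{(1+B)^2}-P_1\frac{AB(\xi-\eta)^2}{(A+B)^2}.$$

By the identities $(1+A)(1+B)=S+AB$ and $(1+A)(A+B)=AS+B$, this equals

$$\frac A{S^2}\Big\{\xi^2+\frac{B^2\eta^2}{(1+A)(1+B)}+\frac{B^2(\xi-\eta)^2}{(1+A)(A+B)}\Big\}.$$

Drop the last square and use $S\le(1+A)(1+B)$. This gives

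$$\mathrm EH(\theta^*)\succeq\frac A{(1+A)^3}\min\Big\{\frac1{(1+B)^2},\frac{B^2}{(1+B)^3}\Big\}I_2.\tag{A.1}$$

We have $|\log A|\le2\kappa_0$ and $|\log B|\le2\kappa_1$. Since $1+y\le2\max(1,y)$, the first factor is at least $e^{-4\kappa_0}/8$ and the minimum is at least $e^{-4\kappa_1}/8$.

(iii) Let $h_t$ be a fixed entry of $\nabla^2f^t$ at the truth. It is a function of $(X^{t-1},X^t)$ with $|h_t|\le1/2$. Its conditional mean given $X^0,\dots,X^{t-1}$ is thus an affine function of $X^{t-1}$, with slope $\delta\in[-1,1]$. By (2.1), for $s<t$,

$$|\mathrm{Cov}(h_s,h_t)|=|\delta|\,\rho^{t-1-s}\,|\mathrm{Cov}(h_s,X^s)|\le\rho^{t-1-s}/4.$$

As $1/(1-\rho)\le\tau$, we get $\mathrm{Var}(\sum_th_t)\le n/4+n\tau/2\le3n\tau/4$. Divide by $n^2$ and sum over the four entries. This bounds the expected squared Frobenius norm by $3\tau/n$, which proves (iii). ∎

### A.2 Proof of Lemma 2

For a pair $e=(i,j)$ with $i<j$, define the $2\times2p$ matrix $U_e$ by $U_ex=x_i+x_j$. Put

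$$D_e=H_e(\theta^*)-\mathrm EH_e(\theta^*),\qquad W_e=U_e^\top D_eU_e/p.$$

By (3.1), $Z=\sum_eW_e$. The $W_e$ are independent, centred, symmetric and of rank at most two. By Lemma 1(i), $\|W_e\|_2\le2\|D_e\|_2/p\le4/p$. Also, $W_eW_{e'}=0$ when $e$ and $e'$ have no common node. Now expand

$$\mathrm E\|Z\|_2^4\le\mathrm E\operatorname{tr}Z^4=\sum_{e_1,e_2,e_3,e_4}\mathrm E\operatorname{tr}(W_{e_1}W_{e_2}W_{e_3}W_{e_4}).$$

A term vanishes if some pair occurs in it exactly once. Every nonzero term therefore has indices $(e,e,e',e')$, $(e,e',e,e')$ or $(e,e',e',e)$, where $e$ and $e'$ share a node and may be equal. There are at most $3\binom p2(2p-3)\le3p^3$ such terms. By the rank bound and Lemma 1(iii), each is at most

$$2\,\mathrm E\big(\|W_e\|_2^2\|W_{e'}\|_2^2\big)\le\frac{128}{p^4}\mathrm E\|D_e\|_2^2\le\frac{384\,\tau}{np^4}.$$

Hence $\mathrm E\|Z\|_2^4\le1152\,\tau/(np)$. ∎

### A.3 Proof of Lemma 3

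The Azuma–Hoeffding inequality [2, 5] states that a sum of $N$ martingale differences, each bounded by $1$ in absolute value, exceeds $y>0$ in absolute value with probability at most $2e^{-y^2/(2N)}$.

Fix a node $i$, and let $\partial$ be either partial derivative in $z$. The corresponding coordinate of $np\,\nabla_il(\theta^*)$ is

$$\sum_{t=1}^n\sum_{j\ne i}\partial f_{ij}^t(\theta_i^*+\theta_j^*).$$

Start from the initial network and reveal the $X_{ij}^t$ in lexicographic order of $(t,j)$. The chains are independent and Markov. So, given the past and with $x=X_{ij}^{t-1}$, the next summand has mean

$$-\sum_yq_{xy}\,\partial\log q_{xy}=-\partial\sum_yq_{xy}=0.$$

There are fewer than $np$ summands, each bounded by $1$ by Lemma 1(i). Thus a given coordinate of $\nabla l(\theta^*)$ exceeds $2\varepsilon$ in absolute value with probability at most $2(np)^{-2}$. A union bound over the $2p$ coordinates finishes the proof, since $2\sqrt2\le3$. ∎

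### A.4 Proof of Theorems 1 and 2

By Lemma 1(i) and (ii), every $\theta\in\mathcal B_r$ satisfies

$$\mathrm EH_{ij}(\theta^*)+H_{ij}(\theta)-H_{ij}(\theta^*)\succeq(\lambda-4r)I_2\succeq\frac\lambda2I_2.$$

Since $p\ge3$, we also have

$$\frac1p\sum_{i<j}\|x_i+x_j\|_2^2=\frac{p-2}p\|x\|_2^2+\frac1p\Big\|\sum_ix_i\Big\|_2^2\ge\frac13\|x\|_2^2.$$

By (3.1), it follows that $V(\theta)-Z\succeq(\lambda/6)I_{2p}$ on all of $\mathcal B_r$, for every realization of the data. Lemma 2 and Markov's inequality give

$$\mathrm P\big(\|Z\|_2>\lambda/12\big)\le\frac{C\tau}{np\lambda^4}.$$

Outside this event, $V(\theta)\succeq(\lambda/12)I_{2p}$ on the compact convex set $\mathcal B_r$, so $l$ has exactly one minimizer there. This proves Theorem 1.

Now intersect with the event of Lemma 3. Its failure probability $4/(np)$ is absorbed into $C\tau/(np\lambda^4)$. By Lemma 1(i), $\|V_{ij}(\theta)\|_2\le1/p$ for $i\ne j$. Proposition 1 therefore applies to $F=l$ with $\mu=\lambda/12\le1$ and $\gamma\le3\varepsilon$. It gives

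$$\frac{\|\hat\theta-\theta^*\|_2}{\sqrt p}\le\frac{36\,\varepsilon}\lambda,\qquad\|\hat\theta-\theta^*\|_\infty\le\frac{864\,\varepsilon}{\lambda^2}.\tag{A.2}$$

This proves Theorem 2. ∎

### A.5 Proof of Corollary 1

The two supplementary results use the matrix Bernstein inequality [11, Theorem 1.6], which we state for square matrices. Let $G_k$ be finitely many independent centred $d\times d$ matrices with $\|G_k\|_2\le b$. Suppose that $\|\sum_k\mathrm EG_kG_k^\top\|_2$ and $\|\sum_k\mathrm EG_k^\top G_k\|_2$ are at most $\nu$. Then, for $y>0$,

$$\mathrm P\Big(\Big\|\sum_kG_k\Big\|_2\ge y\Big)\le2d\exp\Big(-\frac{y^2}{2\nu+2by/3}\Big).$$

In particular, for $a>0$,

$$\mathrm P\Big(\Big\|\sum_kG_k\Big\|_2>\sqrt{2\nu a}+ba\Big)\le2de^{-a}.\tag{A.3}$$

Under the assumptions of the corollary, $e^{-2\kappa_0}\le A\le e^{2C_\kappa}$ and $B\le e^{2K+2C_\kappa}$. By (A.1) and (2.1), Lemma 1 then holds with

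$$\lambda=\frac{e^{-2\kappa_0-4\kappa_1}}{8(1+e^{2C_\kappa})^3}\gtrsim(np)^{-2c},\qquad\tau=1+e^{2K+2C_\kappa}.$$

The argument of Section A.4 gives uniqueness and (A.2) with this $\lambda$, provided that $\|Z\|_2=o_P(\lambda)$.

In the notation of Section A.2, $\mathrm E\|W_e\|_2^2\le12\tau/(np^2)$. Hence

$$\mathrm E\|Z\|_2^2\le\sum_e\mathrm E\operatorname{tr}W_e^2\le12\tau/n,$$

so $\|Z\|_2=O_P(n^{-1/2})$. Next, $W_e^2$ is supported on the two nodes of $e$, and each node lies in $p-1$ pairs. Thus $\|\sum_e\mathrm EW_e^2\|_2\le12\tau/(np)$, and (A.3) gives $\|Z\|_2=O_P(\varepsilon+\log(np)/p)$.

Since $\min(n^{-1/2},p^{-1})\le(np)^{-1/3}$, the two estimates together give $\|Z\|_2=O_P((np)^{-1/3}\log(np))$. This is $o_P(\lambda)$ because $c<1/6$. ∎

### A.6 Proof of Theorem 3

By translation and scaling, assume that $x'=0$ and $D=1$. All integrals below run over $[-\alpha_0,\alpha_0]$.

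Let $R_1(s)$ and $R_2(s)$ be the diagonal $p\times p$ matrices whose $i$th entries are $\sum_{j\ne i}Y_{ij}l_{ij}(s,0)$ and $\sum_{j\ne i}Y_{ji}l_{ji}(0,s)$, respectively. Put $R=R_1+R_2$. Let $W(s,t)$ have zero diagonal and off-diagonal entries $Y_{ij}\partial_1\partial_2l_{ij}(s,t)$.

Given $x$ with $\|x\|_\infty\le\alpha_0$, let $\chi_i(s)=\operatorname{sign}(x_i)$ if $s$ lies between $0$ and $x_i$, and $\chi_i(s)=0$ otherwise. The fundamental theorem of calculus gives

$$p\{L(x)-L(0)\}=\int\sum_iR'_{ii}(s)\chi_i(s)\,ds+\iint\chi(s)^\top W(s,t)\chi(t)\,ds\,dt.$$

Note that $\int\|\chi(s)\|_1\,ds=\int\|\chi(s)\|_2^2\,ds=\|x\|_1$. Bound $R'$ by its supremum in the first term, and apply the Cauchy–Schwarz inequality to the second. This yields $p|L(x)-L(0)|\le\Gamma\|x\|_1$, where

$$\Gamma=\|R'(0)\|_2+\int\|R''(s)\|_2\,ds+\Big(\iint\|W(s,t)\|_2^2\,ds\,dt\Big)^{1/2}.$$

The random variable $\Gamma$ does not depend on $x$, so it suffices to bound its tail.

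Let $G$ be any one of $R_k'(0)$, $R_k''(s)$ and $W(s,t)$, with $k\in\{1,2\}$. It is a sum of independent matrices, one for each $Y_{ij}$. Each has at most one nonzero entry, equal to $Y_{ij}$ times a number in $[-1,1]$. So (A.3) applies with $d=p$ and $\nu=p\sigma^2$. It shows that $\|G\|_2$ is stochastically dominated by $\sigma\sqrt{2pT}+bT$, where $T-\log(2p)$ is a standard exponential variable.

Take $m=2\log(np)$, so that $m\ge\max\{2,\log(2p)\}$. Then $(\mathrm ET^m)^{1/m}\le2m$, and hence

$$(\mathrm E\|G\|_2^m)^{1/m}\le4\omega,\qquad\omega=b\log(np)+\sigma\sqrt{p\log(np)}.$$

Apply Minkowski's inequality in $L^m$, and in $L^{m/2}$ inside the last term of $\Gamma$. This gives

$$(\mathrm E\Gamma^m)^{1/m}\le4\omega(2+4\alpha_0+2\alpha_0)=8(1+3\alpha_0)\omega.$$

By Markov's inequality, $\Gamma$ exceeds $8e^{c/2}(1+3\alpha_0)\omega$ with probability at most $e^{-cm/2}=(np)^{-c}$. ∎
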